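# A Short Proof of Perfect Lookahead Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

People who are scored by a machine learning (ML) model may act to raise their scores, and their true status changes as a result. *Lookahead counterfactual fairness* (LCF), introduced by Zuo et al. (2024), asks that this future status have the same distribution whichever group the person is counterfactually assigned to. Their main theorem shows that, in a linear causal model, a predictor that is quadratic in the counterfactual status achieves LCF exactly. Its proof differentiates the predictor and expands the future status in each of two worlds. In this paper, we prove the same theorem without either calculation. The predictions in the two worlds differ by an affine function, and the response to that function equals the initial gap in status. The proof applies unchanged to path-dependent LCF. It also leads to exact LCF for any number of groups and for single-index causal models.

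## 1 Introduction

ML predictions in lending, hiring and education affect the people who receive them. *Counterfactual fairness* (CF) (Kusner et al., 2017) protects an individual by requiring that an intervention on the sensitive attribute leave the distribution of the prediction unchanged. However, equal predictions need not produce equal outcomes. Individuals adapt to the rule that scores them (Hardt et al., 2016), and a static fairness constraint can have harmful delayed effects (Liu et al., 2018).

Zuo et al. (2024) address this with LCF, which places the counterfactual requirement on the status reached after the individual responds. Their main result (their Theorem 5.1), on which their training algorithm rests, gives a family of predictors with perfect LCF. Each is a quadratic in the counterfactual status, with a prescribed leading coefficient, plus an arbitrary function of the exogenous variables. To our knowledge, theirs is the only proof in the literature. It follows the whole predictor through the response in each world and then cancels the terms that the two results share.

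In this work, we compare the two *predictions* instead. The arbitrary function is the same in both, and the first difference of a quadratic is affine. Everything non-linear therefore disappears before any derivative is taken.

The contributions of this paper are the following:

- We give a complete proof of the perfect LCF theorem in two displayed equations, with no added assumption and no auxiliary lemma (Theorem 5.1). The path-dependent version needs no further calculation (Theorem 6.1).
- We show that the affine difference is the essential ingredient. This yields perfect LCF for any finite number of groups (Corollary 5.2). It also yields a description of all predictors that equalize every individual's future status in a single-index model with an injective link (Theorem 5.2).

## 2 Related Work

CF was defined by Kusner et al. (2017) using structural causal models (Pearl, 2000). They obtain it by predicting from non-descendants of the sensitive attribute. Zuo et al. (2023) obtain it from symmetric functions of the factual and counterfactual features. Both works constrain the prediction itself.

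Other work looks beyond a single prediction. Hu and Zhang (2022) study causal fairness of sequential decisions, and Tang et al. (2023) study how decisions change the underlying status of groups. Bian et al. (2026) give conditions for a policy to be fair in both its actions and its outcomes. These works use models different from the one considered here.

The closest work is Zuo et al. (2024). The model, the definitions, and the statements of Theorems 5.1 and 6.1 below are theirs, as is the approach of comparing the two worlds at a fixed value of the exogenous variables. They take the gradient response from work such as Rosenfeld et al. (2020). Our proof also uses a standard idea from strategic regression: a linear score moves every agent by the same vector, and so shifts a linear outcome by a constant (Shavit et al., 2020). Bechavod et al. (2022) use this idea to compare improvements across groups. Our contribution is to apply it to the difference between two non-linear scores.

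## 3 Problem Formulation

An individual has a sensitive attribute $A\in\mathcal A\subseteq\mathbb R$, features $X\in\mathbb R^d$ and a status $Y\in\mathbb R$. The exogenous variables are $U=(U_X,U_Y)\in\mathbb R^d\times\mathbb R$, and the structural equations are

$$X=\alpha\odot U_X+\beta A,\qquad Y=w^{\mathrm T}X+\gamma U_Y. \tag{1}$$

Here $\alpha,\beta,w\in\mathbb R^d$, $\gamma\in\mathbb R$, and $\odot$ is the entrywise product. The distribution of $U$ is arbitrary.

### 3.1 Background: counterfactuals

We write $Y_{A\leftarrow a}(u)$ for the status obtained from (1) by setting $A=a$ and $U=u$. For an individual observed to have $X=x$ and $A=a$, we draw $U$ from its conditional distribution given these observations. The *factual world* evaluates the equations at $(U,a)$. The *counterfactual world* evaluates them at $(U,\check a)$, with the same $U$ and some $\check a\ne a$.

### 3.2 Downstream effects

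An individual who receives a prediction $\hat Y$ takes a gradient step of size $\eta>0$ to increase it:

$$U'=U+\eta\nabla_U\hat Y. \tag{2}$$

The gradient treats $\hat Y$ as a function of $U$, including any dependence through the structural equations. The future features $X'$ and future status $Y'$ are given by (1), with $U'$ in place of $U$ and with $A$ unchanged.

## 4 Lookahead Counterfactual Fairness

**Definition 4.1 (LCF; Zuo et al., 2024).** A predictor satisfies LCF if, for all $x$, $a$ and $\check a$, the variables $Y'_{A\leftarrow a}(U)$ and $Y'_{A\leftarrow\check a}(U)$ have the same distribution given $X=x,A=a$.

The following example shows the mechanism behind our proof.

**Example 4.1.** Take $d=1$, $\alpha=\beta=w=\gamma=1$, $\eta=\frac12$ and $\mathcal A=\{0,1\}$. With $S=U_X+U_Y$, the status is $Y=S+A$.

The CF predictor $\hat Y=S$ gives $Y'=S+A+1$, so the gap between the worlds remains. Now add a bonus $S$ to the prediction for group $0$, so that $\hat Y=(2-A)S$. This group gains one more unit of status, and $Y'=S+2$ in both worlds.

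The same happens whenever the two predictions differ by $S$ plus a constant. One such pair is $\frac12(S+1)^2$ for group $0$ and $\frac12S^2$ for group $1$. In this pair, each world is scored by half the square of its status in the other world.

## 5 Predictors under LCF

This section proves the main theorem and then draws consequences from the proof. We first specify the input of the predictor.

**Definition 5.1 (Counterfactual status).** Fix two groups $a\ne\check a$, and write $y=Y_{A\leftarrow a}(u)$ and $\check y=Y_{A\leftarrow\check a}(u)$. In each of these two worlds, the counterfactual status $\check Y$ is the status in the other one.

A predictor $g(\check Y,U)$ thus outputs $g(\check y,u)$ in the factual world and $g(y,u)$ in the counterfactual world. By (2), the responses are

$$u'=u+\eta\nabla_u\big[g(\check y,u)\big],\qquad \check u'=u+\eta\nabla_u\big[g(y,u)\big]. \tag{3}$$

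We denote the resulting statuses by $y'$ and $\check y'$. This is the convention of Zuo et al. (2024, Appendix A.1). It is automatic when $A$ is binary, and otherwise it applies to each pair of groups being compared.

**Theorem 5.1 (Perfect LCF; Zuo et al., 2024).** *In the causal model (1) with response (2), let*

$$T=\frac{1}{\eta\left(\|w\odot\alpha\|_2^2+\gamma^2\right)}.$$

*If $p_1=T/2$, then the predictor*

$$g(\check Y,U)=p_1\check Y^2+p_2\check Y+p_3+h(U) \tag{4}$$

*satisfies LCF for every choice of $p_2$, $p_3$ and $h$.*

As in the original, the statement presupposes that $T$ and the response are defined. That is, the denominator is non-zero and $h$ has partial derivatives.

*Proof.* Let $v=(w\odot\alpha,\gamma)$, so that $\eta T\|v\|_2^2=1$. By (1), $y=v^{\mathrm T}u+w^{\mathrm T}\beta a$ and $\check y=y+\delta$, where $\delta$ does not depend on $u$. The two predictions therefore differ by an affine function of $u$:

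$$g(y+\delta,u)-g(y,u)=2p_1\delta y+p_1\delta^2+p_2\delta=T\delta\,v^{\mathrm T}u+\text{const}. \tag{5}$$

By (3), the two responses differ by $u'-\check u'=\eta T\delta v$. Hence

$$y'-\check y'=v^{\mathrm T}(u'-\check u')-\delta=\eta T\|v\|_2^2\,\delta-\delta=0. \tag{6}$$

The future statuses agree for every $u$, so they have the same conditional distribution. $\square$

In words, the world that starts behind is offered a linear bonus, and its response to the bonus closes the gap.

The table compares this argument with the full proof in Zuo et al. (2024, Appendix A.1). That proof goes through an identity expressing $|\check y'-y'|$ in terms of derivatives of $g$. The shorter version in their main text states this identity and leaves its derivation to the appendix.

| Step | Original proof | Proof above |
|---|---|---|
| Differentiation | Chain rule for $g$ in $u_X$ and $u_Y$, in both worlds | Gradient of one affine function |
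| Future statuses | Each expanded into five terms | Neither is computed on its own |
| The function $h$ | Differentiated, then removed by two identities between partial derivatives | Cancels in (5) |
| Conclusion | Derive the identity, then substitute $\partial g/\partial\check y$ | One inner product |

The original proof is also elementary, and its identity has a second use: it shows that certain non-quadratic predictors shrink the gap (their Theorem 5.2). We do not reprove that separate result.

Zuo et al. say that *Relaxed LCF* holds if $|y'-\check y'|<|y-\check y|$ with conditional probability one. Our proof determines when (4) has this property. The formula below and the sufficiency of $0<p_1<T$ also appear in their Corollary 5.1 and its proof.

**Corollary 5.1 (Other leading coefficients).** *For any $p_1$, the predictor (4) gives*

$$\check y'-y'=\left(1-\frac{2p_1}{T}\right)(\check y-y).$$

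*If $w^{\mathrm T}\beta\neq0$, then Relaxed LCF holds exactly when $0<p_1<T$, and LCF holds exactly when $p_1=T/2$.*

*Proof.* Keeping $2p_1$ in place of $T$ in (5) and (6) gives the formula. Since $\check y-y=w^{\mathrm T}\beta(\check a-a)$ is a non-zero constant, Relaxed LCF is equivalent to $|1-2p_1/T|<1$. If $p_1\ne T/2$, then $\check y'$ is a fixed non-zero translate of $y'$. The two cannot have the same distribution, because a distribution function cannot be periodic. $\square$

With more than two groups, one wants a single predictor that serves all pairs at once. Zuo et al. (2024, Appendix A.2) use the average of the counterfactual statuses as the input and prove that the gaps shrink. With the right leading coefficient, the gaps vanish.

**Corollary 5.2 (Perfect LCF for many groups).** *Let $|\mathcal A|=m+1$ with $m\ge1$. In each world, let $\bar Y$ be the average of the statuses in the other $m$ worlds. Then $g(\bar Y,U)$, with $g$ as in (4) and $p_1=mT/2$, satisfies LCF.*

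*Proof.* Fix $a\neq\check a$ and let $\delta=\check y-y$. In each world, $\bar Y$ equals $v^{\mathrm T}u$ plus a constant. Its value in world $a$ exceeds its value in world $\check a$ by $\delta/m$. The predictions therefore differ by $2p_1(\delta/m)v^{\mathrm T}u+\text{const}=T\delta\,v^{\mathrm T}u+\text{const}$, and (6) follows as before. $\square$

These proofs use the predictor only through the difference (5). This suggests a description of all predictors that close the gap, which also covers some non-linear models.

**Theorem 5.2 (Predictors that close the gap).** *Let $\mathcal A$ be any set of groups, and suppose that*

$$Y_{A\leftarrow a}(u)=\phi(v^{\mathrm T}u+b_a),\qquad u\in\mathbb R^n,$$

*where $v\ne0$, $b_a\in\mathbb R$, and $\phi:\mathbb R\to\mathbb R$ is measurable. Put $T=1/(\eta\|v\|_2^2)$. Let the prediction in world $a$ be a differentiable function $G_a(u)$, and let the response be (2).*

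*(i) Suppose that*

$$G_a(u)=H(u)-Tb_a\,v^{\mathrm T}u+k_a(u), \tag{7}$$

*where $H$ is differentiable and each $k_a$ is constant along lines parallel to $v$. Then $Y'_{A\leftarrow a}(u)$ does not depend on $a$, for every $u$. In particular, LCF holds.*

*(ii) Conversely, if $\phi$ is injective and $Y'_{A\leftarrow a}(u)$ does not depend on $a$ for every $u$, then the predictor has the form (7).*

*Proof sketch.* Adding $Tb_av^{\mathrm T}u$ to the prediction raises the future argument of $\phi$ by exactly $b_a$. So the intercept $b_a$ can be moved from the model into the prediction. The worlds then agree when the modified predictions have the same derivative along $v$. Appendix A.1 gives the full proof. $\square$

Part (ii) concerns equality for every $u$. This is what the proof of Theorem 5.1 establishes, and it is stronger than equality in distribution.

The case $n=1$, $v=1$ is the non-linear model $Y=\tilde f(U+u_0(A))$ of Zuo et al. (2024, Theorem 5.3). They obtain Relaxed LCF there for a predictor quadratic in $\check Y$, under monotonicity, concavity and Lipschitz conditions. Part (i) shows that the different predictor $H(U)-u_0(A)U/\eta$ achieves perfect LCF without these conditions.

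## 6 Path-dependent LCF

Sometimes only certain causal paths from $A$ to $Y$ are considered unfair. Let $P\subseteq\{1,\dots,d\}$ index the features on these paths. We use the path-dependent counterfactual world as it is computed in Zuo et al. (2024, Appendix A.5). The features in $P$ are generated with $\check a$. The other features are generated with the factual $a$, so they start at their factual values. All coordinates of $U$ respond according to (2).

As in Definition 5.1, let $\check Y_{PD}$ denote, in each of the two worlds, the status in the other one.

**Definition 6.1 (Path-dependent LCF).** A predictor satisfies path-dependent LCF if, for all $x$, $a$ and $\check a$, the future statuses in the factual and path-dependent counterfactual worlds have the same distribution given $X=x,A=a$.

**Theorem 6.1 (Zuo et al., 2024).** *With $g$, $T$ and $p_1$ as in Theorem 5.1, the predictor $g(\check Y_{PD},U)$ satisfies path-dependent LCF.*

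*Proof.* The status in the path-dependent counterfactual world is $y+\delta$, with $\delta=(\check a-a)\sum_{i\in P}w_i\beta_i$. This does not depend on $u$, which is the only property of $\delta$ used in (5) and (6). $\square$

The original statement splits $\|w\odot\alpha\|_2^2$ into its parts over $P$ and the complement of $P$, so its constant $T$ is the same as ours.

## 7 Conclusion

This paper gave a short proof of the perfect LCF theorem of Zuo et al. (2024). The quadratic term in their predictor makes the factual and counterfactual predictions differ by an affine function, whose slope is the one needed to close the gap in status. The same observation covers path-dependent fairness, many groups and single-index models. Like the original theorem, these results assume a gradient response with a known step size and a known causal model.

## A Proofs

### A.1 Proof of Theorem 5.2

*Proof.* Define $F_a(u)=G_a(u)+Tb_a\,v^{\mathrm T}u$. Since $\eta T\|v\|_2^2=1$,

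$$Y'_{A\leftarrow a}(u)=\phi\big(v^{\mathrm T}u+\eta\,v^{\mathrm T}\nabla G_a(u)+b_a\big)=\phi\big(v^{\mathrm T}u+\eta\,v^{\mathrm T}\nabla F_a(u)\big). \tag{8}$$

(i) Under (7), $F_a=H+k_a$. The function $k_a=F_a-H$ is differentiable and constant along $v$, so $v^{\mathrm T}\nabla F_a=v^{\mathrm T}\nabla H$. Thus (8) does not depend on $a$.

(ii) Fix a group $a_0$, and put $H=F_{a_0}$ and $k_a=F_a-H$. Then (7) holds by construction. Since $\phi$ is injective and (8) does not depend on $a$, we have $v^{\mathrm T}\nabla k_a=0$ everywhere. For every $u$, the function $t\mapsto k_a(u+tv)$ therefore has zero derivative and is constant. $\square$
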